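# On the Degree of Analytical Generalisation Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the PAC-Bayes bound of an infinitely wide network be written down as a formula?

*Only as a formula of very high degree.*

For $n$ training points, that bound is roughly $\mathcal C_0/n$, where $e^{-\mathcal C_0}$ is a Gaussian orthant probability. Bernstein & Yue (2021) replace $\mathcal C_0$ by an analytical expression in the kernel matrix. This paper determines how far such a replacement can be improved in the worst case. A formula is measured by the total degree of the polynomials needed to compare it with a threshold, and theirs has degree at most $n^2$.

For infinitely wide relu networks of depth at most $n$ and input dimension at least $n^4$, *every* valid generalisation bound of polynomial degree exceeds $0.49$, with high probability, on some task where the exact PAC-Bayes bound is $O(\ln n/n)$. More generally, for $\ln n\lesssim C\le n/3$, certifying error at most $0.49$ whenever $\mathcal C_0\le C$ requires degree $\exp\Omega(\sqrt{C\ln n})$. This is sharp: a rational function of degree $\exp O(\sqrt{C\ln n})$ recovers $\min(\mathcal C_0,C)$ to within one nat on all correlation matrices.

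## 1 Introduction

The average test error of the networks that fit a training set is controlled by the prior probability of fitting it, known as the *evidence* (McAllester, 1998; Valle-Pérez et al., 2019). Under the neural network–Gaussian process (NNGP) correspondence, the evidence is an $n$-dimensional integral, usually approximated by iteration.

Bernstein & Yue (2021) avoid iteration by bounding the evidence with a determinant, a trace and a quadratic form. Such a formula is attractive because one can read off how the kernel and the labels affect the guarantee. But theirs is lossy: by the AM–GM inequality, the right-hand side of their bound never falls below $0.38$. One might hope that a better formula, perhaps with more matrix invariants or a tuned ridge, would track the exact bound.

This paper rules out that hope in the worst case, for all formulas of polynomial degree, and finds the degree at which tracking becomes possible. The obstruction applies to any valid bound on the error of the NNGP posterior, whether or not it was derived through PAC-Bayes theory. The contributions are as follows:

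Section 3 &emsp; *The Degree of a Bound.* A measure of algebraic complexity is set out. It is polynomial in $n$ for determinants, inverses, eigenvalues and the bound of Bernstein & Yue (2021).

Section 4 &emsp; *Tasks that Low-Degree Bounds Miss.* For relu networks in input dimension at least $n^4$, each valid bound of degree $\Delta\in[n,e^{\sqrt{n\ln n}}]$ is shown to stay near chance on some task with $\mathcal C_0=O(\ln^2\Delta/\ln n)$ (Theorem 2). A lower bound on rounds of iteration follows.

Section 5 &emsp; *A Matching Formula.* An orthant probability that is not too small is shown to be stable under perturbations that nearly preserve the small minors of the covariance matrix (Lemma 4). This gives a rational approximation to the log evidence (Theorem 3), whose degree matches the lower bound up to a constant in the exponent (Theorem 4).

## 2 Related Work

**Evidence bounds for wide networks** &emsp; Valle-Pérez et al. (2019) approximate the NNGP evidence by expectation propagation. Bernstein & Yue (2021) give the analytical bound that motivates this paper, and Bernstein et al. (2022) identify its complexity term with the KL divergence of a product posterior. These works study particular approximations, whereas Theorem 2 covers all bounds of a given degree.

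**Limits of generalisation bounds** &emsp; Nagarajan & Kolter (2019) exhibit failures of uniform convergence. Gastpar et al. (2024a,b) give settings where the sample carries too little information for any bound to be tight. The obstruction here is algebraic: the sample does certify small error, but no low-degree formula can extract that guarantee.

**Gaussian orthant probabilities** &emsp; Available methods include power series (Ribando, 2006; Fitisone & Zhou, 2023), expectation propagation (Cunningham et al., 2011) and Monte Carlo (Gessner et al., 2020). No earlier determination of the degree needed for uniform approximation is known to the author. The advantage of rational functions near singularities goes back to Newman (1964). The proof of Lemma 4 borrows the maximal-volume submatrices of numerical linear algebra (Goreinov & Tyrtyshnikov, 2001).

**Lower bounds by oscillation** &emsp; The strategy of Section 4 is due to Mulmuley (1999), who derives lower bounds on parallel algebraic computation from parametric optimisation problems with many breakpoints. Related counts of sign changes appear in Goldberg & Jerrum (1995) and Telgarsky (2016). Lemma 1 is a variant of the deformed products of Amenta & Ziegler (1999), and is close to the extended formulation of a parabola by Bach et al. (2026). What Section 4 adds is control of the Gaussian volume, an exact realisation by relu networks, and the passage to population error under iid sampling.

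## 3 The Degree of a Bound

### 3.1 Preliminary notation

Inputs lie on the sphere of radius $\sqrt{d_0}$ in $\mathbb R^{d_0}$, and labels lie in $\{\pm1\}$. The prior $\mathbb P$ of an infinitely wide relu network of depth $L$ is the centred Gaussian process $f$ with covariance (Cho & Saul, 2009; Lee et al., 2018)

$$\mathbb E[f(x)f(x')]=H\!\left(\frac{x^Tx'}{d_0}\right),\qquad H:=\underbrace{h\circ\dots\circ h}_{L-1},\qquad h(r):=\frac{\sqrt{1-r^2}+r(\pi-\arccos r)}{\pi}.$$

A sample $S$ of $n$ iid points from a distribution $D$ has a label vector $y$ and a covariance matrix $\Sigma$. This matrix belongs to the set $\mathcal E_n$ of positive semidefinite matrices with unit diagonal. Let $V_S$ be the event that $f$ classifies $S$ correctly, and let $\varepsilon_D(V_S)$ be the mean population error of $f$ conditional on $V_S$. Only distributions with $\mathbb P[V_S]>0$ almost surely are considered.

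Inequalities between vectors are read coordinatewise, and $\odot$ is the entrywise product. Define

$$p(A):=\mathbb P_{Z\sim\mathcal N(0,A)}[Z>0],\qquad \mathcal C_0(\Sigma,y):=-\ln p(\Sigma\odot yy^T)=-\ln\mathbb P[V_S].$$

Implied constants are absolute unless stated otherwise.

### 3.2 PAC-Bayes theory

The starting point is Theorem 2 of Bernstein & Yue (2021), which builds on Langford & Seeger (2001) and Valle-Pérez et al. (2019).

**Theorem 1** (Exact and analytical bounds). *With probability at least $1-\delta$ over $S$,*

$$\varepsilon_D(V_S)\le\frac{\mathcal C_0(\Sigma,y)+\ln(2n/\delta)}{n-1}.\tag{1}$$

*For nonsingular $\Sigma$, one has $\mathcal C_0\le n/5+\mathcal C_1$, where*

$$\mathcal C_1(\Sigma,y):=(\det\Sigma)^{1/n}\left[\left(\tfrac12-\tfrac1\pi\right)\operatorname{tr}\Sigma^{-1}+\tfrac1\pi\,y^T\Sigma^{-1}y\right].$$

### 3.3 Certificates and their degree

Fix $n$, $L$ and $d_0$. A *certificate* is a function $B:\mathcal E_n\times\{\pm1\}^n\to\mathbb R\cup\{\infty\}$. It is *$\delta$-valid* if, for every $D$, the inequality $\varepsilon_D(V_S)\le B(\Sigma,y)$ holds with probability at least $1-\delta$.

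**Definition 1** (Degree). *A function $B$ has degree at most $\Delta$ if, for every $y$ and every real $c$, whether $B(\Sigma,y)\le c$ is determined by the signs ($-$, $0$ or $+$) of finitely many polynomials in the entries of $\Sigma$ whose degrees sum to at most $\Delta$.*

The polynomials may have arbitrary real coefficients and any number of terms, and their signs may be combined in any way. The following examples indicate the reach of the definition.

- A ratio of polynomials of degree at most $r$ has degree at most $2r$. This covers $\det(\Sigma+\lambda\mathbb I)$ and $y^T(\Sigma+\lambda\mathbb I)^{-1}y$.
- Applying a continuous increasing function, such as a logarithm, does not raise the degree. Taking a minimum over a grid of hyperparameters at most adds the degrees.
- Each eigenvalue has degree at most $n^2$, by Descartes' rule of signs applied to the characteristic polynomial of $\Sigma-c\mathbb I$.
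- The measure $\mathcal C_1$, set to $\infty$ on singular matrices, has degree at most $n^2$. Indeed $\mathcal C_1=(\det\Sigma)^{1/n-1}g(\Sigma)$ for a polynomial $g$ of degree $n-1$. So it suffices to test $\det\Sigma$ and $g^n-c^n(\det\Sigma)^{n-1}$.
- Suppose $B$ is a $\lambda$-Lipschitz function, in the maximum norm, of $r$ statistics that lie in $[0,1]$ and have degree at most $\Delta$. Rounding the statistics to precision $\eta/\lambda$ and adding $\eta$ gives a function between $B$ and $B+2\eta$. Its degree is at most $r\Delta(1+\lambda/\eta)$, and it is valid whenever $B$ is.

## 4 Tasks that Low-Degree Bounds Miss

**Theorem 2** (Lower bound). *There are absolute constants $K\ge1$ and $n_0$ with the following property. Let $n\ge n_0$, $2\le L\le n$, $d_0\ge n^4$ and $n\le\Delta\le e^{\sqrt{n\ln n}}$. For every $\delta$-valid certificate $B$ of degree at most $\Delta$, there is a finitely supported distribution $D$, with balanced and noiseless labels, such that:*

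*(i) every sample satisfies $\mathcal C_0(\Sigma,y)\le K\ln^2\Delta/\ln n$;*

*(ii) with probability at least $1-\delta-3/n$, the matrix $\Sigma$ is nonsingular and $B(\Sigma,y)>0.49$.*

For polynomial $\Delta$ and fixed $\delta$, the exact bound (1) is $O(\ln n/n)$ on this task, while $B$ stays near chance or above it.

The proof, in Appendix A.3, moves the kernel matrix along a conic. Along that curve the posterior alternates many times between generalising and guessing. A low-degree certificate cannot alternate as often, so validity forces it to remain large. The next two subsections build the curve.

### 4.1 A cone that opens and closes

**Lemma 1** (Oscillating cone). *Let $q\ge2$ and $m\ge1$ be integers, and set $\gamma:=\frac16(2q^2)^{-m}$. In $\mathbb R^{2m+1}$ there are a set $\mathcal G$ of at most $m(q+1)+1$ unit vectors and a curve of unit vectors $v_t$, $t\in[0,1]$, with $(1+t^2)v_t$ quadratic in $t$, such that the following hold at $t=l/q^m$ for $l\in\{0,\dots,q^m\}$.*

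*(a) If $l$ is even, some $w^*$ with $\|w^*\|_2\le2\sqrt m$ satisfies $v^Tw^*\ge\gamma$ for all $v\in\mathcal G\cup\{v_t\}$.*

*(b) If $l$ is odd, $\eta\ge0$ and $v^Tw\ge-\eta$ for all $v\in\mathcal G$, then $v_t^Tw\le5\eta$.*

The proof is in Appendix A.1. The lemma explains the square root in the final answer. With $q$ a fixed power of $n$, the cone alternates $n^{\Theta(m)}$ times. When open, it contains a ball of radius $n^{-O(m)}$ in $O(m)$ dimensions, so its Gaussian measure is at least $n^{-O(m^2)}$.

### 4.2 From cones to relu networks

Any positive definite correlation matrix can be planted exactly in the relu kernel, on top of a large common offset.

**Lemma 2** (Exact realisation). *Let $R$ be an $M\times M$ matrix with unit diagonal and $R\succeq\mu\mathbb I$, where $0<\mu\le1$. If $d_0\ge M$ and $0<\sqrt\epsilon\le\mu/(10LM)$, then $(1-\epsilon)\mathbf 1\mathbf 1^T+\epsilon R$ is the depth $L$ NNGP covariance matrix of $M$ distinct inputs.*

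To define the tasks, set $q:=\lfloor n^{1/4}\rfloor$, take an integer $1\le m\le\sqrt n$, and apply Lemma 1. Datapoints are indexed by triples

$$\alpha=(v,y,i)\in(\mathcal G\cup\{\star\})\times\{\pm1\}\times\{1,\dots,n^3\}.$$

The three coordinates are drawn independently. The label $y$ and the copy number $i$ are uniform. The first coordinate is $\star$ with probability $0.99$, and is otherwise uniform on $\mathcal G$. For large $n$, one has $|\mathcal G|\le3n^{3/4}$ and there are at most $n^4$ indices.

In the task with parameter $t$, the symbol $\star$ stands for the vector $v_t$. Set

$$\sigma:=\gamma/n^2,\qquad \sigma_v:=\sigma\ \text{ for }v\in\mathcal G,\qquad\sigma_\star:=n\sigma,\qquad\sqrt\epsilon:=\sigma^2/(10n^5).$$

For independent standard Gaussians $w\in\mathbb R^{2m+1}$ and $\xi_\alpha\in\mathbb R$, let $R_t$ be the covariance matrix of the variables

$$y\left(\sqrt{1-\sigma_v^2}\;v^Tw+\sigma_v\xi_\alpha\right).$$

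It has unit diagonal and satisfies $R_t\succeq\sigma^2\mathbb I$. For $L\le n$ and $d_0\ge n^4$, Lemma 2 therefore supplies inputs $x_\alpha(t)$. The task $D_t$ is the law of $(x_\alpha(t),y)$.

**Lemma 3** (Alternating tasks). *For sufficiently large $n$ and $t=l/q^m$:*

*(a) if $l$ is even, every sample from $D_t$ has $\mathcal C_0=O(m^2\ln n)$;*

*(b) if $l$ is odd, then $\varepsilon_{D_t}(V_S)>0.49$ with probability at least $1-1/n$.*

Lemmas 2 and 3 are proved in Appendix A.2.

### 4.3 Iteration is necessary

Fix $\omega\ge1$. A *$T$-round procedure* starts from the entries of $\Sigma$. Each round appends at most $n^\omega$ values, each a ratio of polynomials of degree at most $n^\omega$ in the earlier values, with nonzero denominator. The choice of these ratios may depend on $y$ and on the signs of all earlier values. The last value is the output. When $\omega\ge2$, a single round can invert an $n\times n$ matrix.

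**Corollary 1** (Rounds of iteration). *Take $n$, $L$ and $d_0$ as in Theorem 2. There is an absolute constant $K'$ such that, if $K'\omega^2T^4\ln n\le n$, the conclusions of Theorem 2 hold for every $\delta$-valid certificate computed in $T$ rounds, with (i) replaced by $\mathcal C_0\le K'\omega^2T^4\ln n$.*

So for fixed $\omega$ and small $\delta$, reporting at most $0.49$ whenever $\mathcal C_0\le n/3$ takes $\Omega((n/\ln n)^{1/4})$ rounds.

## 5 A Matching Formula

An orthant probability of size $e^{-C}$ can be halved by changing a single correlation by $e^{-\Theta(C)}$. This suggests that degree $e^{\Theta(C)}$ might be needed. The next lemma shows why less will do: the extreme sensitivity is confined to a few coordinates, and so is visible in small minors.

Write $A[I,J]$ for the determinant of the submatrix with rows $I$ and columns $J$. Set $A[I]:=A[I,I]$ and $A[\emptyset]:=1$.

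**Lemma 4** (Small minors control the orthant probability). *Let $n\ge4$ and $1\le C\le n$, let $k\in\{1,\dots,n\}$, and set $\rho:=10^{-7}n^{-4}e^{-4C/k}$. Suppose that the positive definite $n\times n$ matrices $A$ and $A'$ satisfy*

$$\big|A'[I,J]-A[I,J]\big|\le\rho\sqrt{A[I]\,A[J]}\qquad\text{whenever }|I|=|J|\le k.\tag{2}$$

*If $p(A)\ge e^{-C}$, then $p(A')\ge p(A)/2$.*

The proof is in Appendix A.4. The lemma asks for $n^{O(k)}$ numbers, each at relative precision $n^{-O(1)}e^{-4C/k}$. Balancing the two costs at $k\approx\sqrt{C/\ln n}$ gives the following result.

**Theorem 3** (Rational approximation of the log evidence). *Let $n\ge4$ and $\ln n\le C\le n$. There is a ratio $F$ of polynomials of degree $\exp O(\sqrt{C\ln n})$, with positive denominator, such that for all $\Sigma\in\mathcal E_n$ and $y\in\{\pm1\}^n$,*

$$\big|F(\Sigma\odot yy^T)-\min\{\mathcal C_0(\Sigma,y),C\}\big|\le1.$$

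Say that a certificate *beats chance at level $C$* if it is at most $0.49$, with probability at least $1/2$, under every $D$ whose samples always satisfy $\mathcal C_0\le C$.

**Theorem 4** (Optimal degree). *Let $n$ be sufficiently large, $2\le L\le n$, $d_0\ge n^4$, $\delta=0.01$ and $K\ln n\le C\le n/3$. The least degree of a $\delta$-valid certificate that beats chance at level $C$ is*

$$\exp\Theta\big(\sqrt{C\ln n}\big).$$

*The upper bound is attained by a certificate that exceeds the exact bound (1) by at most $2/(n-1)$ whenever $\mathcal C_0\le C$.*

Both theorems are proved in Appendix A.5. Up to the constant in the exponent, barely beating chance therefore requires the same degree as reproducing the exact PAC-Bayes bound.

## 6 Discussion and Conclusion

The analytical bound of Bernstein & Yue (2021) has degree at most $n^2$. In high input dimension, any replacement of polynomial degree misses tasks whose evidence is as large as $n^{-O(1)}$. A replacement that works for all $\mathcal C_0\le n/3$ exists, and its optimal degree is $\exp\Theta(\sqrt{n\ln n})$.

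These are worst-case statements, and they leave room for simple formulas to work well on natural data. The hard tasks use tightly clustered inputs, and some ill-conditioning is unavoidable. To see this, note that $aA\preceq A'\preceq bA$ implies $p(A')\ge(a/b)^{n/2}p(A)$, by comparing densities and using $p(aA)=p(A)$. Hence $\mathcal C_0$ is $n^2\kappa$-Lipschitz in the entries on $\{\Sigma\succeq\mathbb I/\kappa\}$. On that set, the Bernstein approximation used in Appendix A.5 needs only degree polynomial in $n\kappa$.

Theorem 3 controls degree alone, and does not give an efficient way to evaluate $F$. The number of rounds in Corollary 1 is not claimed to be optimal. It also remains open whether Theorem 2 holds when the input dimension is much smaller than the sample size.

## Appendix A &emsp; Proofs

### A.1 The oscillating cone

*Proof of Lemma 1.* Write $w=(s,a_0,b_0,\dots,a_{m-1},b_{m-1})$. Regard $w$ as a list of quadratics with common leading coefficient $s$:

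$$Q_j(\tau):=s\tau^2+\sqrt2\,b_j\tau+a_j\quad(0\le j<m),\qquad Q_m(\tau):=s\left(\tau^2-\tfrac12\right).$$

For $j<m$, the linear functional $w\mapsto Q_j(\tau)$ has norm $1+\tau^2$. So $v_t^Tw:=-Q_0(t)/(1+t^2)$ defines a unit vector of the required form. For integers $0\le j<m$ and $0\le k\le q$, set

$$\ell_{j,k}(w):=Q_j(k/q)-q^{-2}Q_{j+1}(k\bmod2).$$

These functionals are nonzero and have norm at most $3$. Let $\mathcal G$ consist of their normalisations, together with $w\mapsto s$.

Put $t_j:=\operatorname{dist}(q^jt,2\mathbb Z)\in[0,1]$. Then $t_0=t$, $t_{j+1}=\operatorname{dist}(qt_j,2\mathbb Z)$ and $t_m=l\bmod2$.

(a) Let $c_j:=\frac12(2q^2)^{j-m}$. Choose $w^*$ so that $s=1$ and $Q_j(\tau)=(\tau-t_j)^2-c_j$. This agrees with the definition of $Q_m$ because $t_m=0$. Also $\|w^*\|_2^2\le1+3m\le4m$.

The number $qt_j$ is at distance at least $t_{j+1}$ from every even integer, and at least $1-t_{j+1}$ from every odd integer. Hence

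$$\ell_{j,k}(w^*)=\frac{(k-qt_j)^2-\big((k\bmod2)-t_{j+1}\big)^2}{q^2}-c_j+\frac{c_{j+1}}{q^2}\ge c_j\ge c_0=3\gamma.$$

Finally, $s=1\ge\gamma$ and $v_t^Tw^*=c_0/(1+t^2)\ge\gamma$.

(b) Fix $j<m$ and write $u:=t_{j+1}$. There are consecutive integers $k_0$ (even) and $k_1$ (odd) in $\{0,\dots,q\}$ with $qt_j=(1-u)k_0+uk_1$. Every quadratic $Q$ with leading coefficient $s$ satisfies

$$(1-u)Q(\tau_0)+uQ(\tau_1)=Q\big((1-u)\tau_0+u\tau_1\big)+s\,u(1-u)(\tau_0-\tau_1)^2.$$

Apply this to $Q_j$ at $k_0/q$ and $k_1/q$, and to $Q_{j+1}$ at $0$ and $1$. The correction terms cancel, leaving

$$Q_j(t_j)-q^{-2}Q_{j+1}(t_{j+1})=(1-u)\ell_{j,k_0}(w)+u\,\ell_{j,k_1}(w)\ge-3\eta.$$

Multiply by $q^{-2j}$ and sum over $j$. Since $t_m=1$, $s\ge-\eta$ and $\sum_jq^{-2j}\le4/3$,

$$Q_0(t)\ge q^{-2m}s/2-4\eta\ge-5\eta.$$

Therefore $v_t^Tw\le5\eta$. □

### A.2 The relu tasks

*Proof of Lemma 2.* One has $h(1)=1$ and $h'(r)=1-\frac1\pi\arccos r$. Using $\arccos u\le\pi\sqrt{(1-u)/2}$,

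$$0\le h(r)-r=\frac1\pi\int_r^1\arccos u\,\mathrm du\le(1-r)^{3/2}.$$

Iterating gives $r\le H(r)\le r+L(1-r)^{3/2}$. In particular $H(1-4\epsilon)\le1-2\epsilon$, because $4L\sqrt\epsilon\le1$.

The entries of $\Gamma:=(1-\epsilon)\mathbf 1\mathbf 1^T+\epsilon R$ lie in $[1-2\epsilon,1]$. Since $H$ is continuous and strictly increasing, the matrix $G_{ij}:=H^{-1}(\Gamma_{ij})$ is well defined. It is symmetric, has unit diagonal, and has entries in $[1-4\epsilon,1]$. Thus $|G_{ij}-\Gamma_{ij}|\le8L\epsilon^{3/2}$, and

$$\lambda_{\min}(G)\ge\epsilon\mu-8LM\epsilon^{3/2}>0.$$

So $G$ is the Gram matrix of $M$ linearly independent unit vectors in $\mathbb R^{d_0}$. Scaling them by $\sqrt{d_0}$ gives the inputs. □

*Proof of Lemma 3.* By construction, the prior on the support of $D_t$ can be represented as

$$\frac{y\,f(x_\alpha)}{\sqrt\epsilon}=y\beta+\sqrt{1-\sigma_v^2}\;v^Tw+\sigma_v\xi_\alpha,\tag{3}$$

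where $\beta\sim\mathcal N(0,(1-\epsilon)/\epsilon)$ is independent of $w$ and $\xi$. The point $\alpha$ is classified correctly exactly when (3) is positive. Write $d:=2m+1$. Note that $\ln(1/\gamma)$, $\ln(1/\sigma)$ and $\ln(1/\epsilon)$ are all $O(m\ln n)$.

(a) Consider the three independent events

$$\|w-w^*\|_\infty\le\frac{\gamma}{2d},\qquad|\beta|\le\frac\gamma8,\qquad\min_\alpha\xi_\alpha\ge-\frac n8.$$

Their probabilities are at least $(\gamma/d)^de^{-O(m)}$, $\Omega(\gamma\sqrt\epsilon)$ and $1/2$ respectively. On their intersection, (3) is at least $-\gamma/8+0.9\gamma/2-\gamma/8>0$ for every $\alpha$. Hence every sample has $\mathbb P[V_S]\ge e^{-O(m^2\ln n)}$.

(b) With probability at least $1-2|\mathcal G|e^{-n/(200|\mathcal G|)}\ge1-1/n$, the sample contains every $v\in\mathcal G$ with both labels. Fix such a sample.

First, the evidence is not too small. If $\|w\|_\infty\le\sigma/d$, $|\beta|\le\sigma$, and $\xi_\alpha>2$ for every sampled $\alpha$, then (3) is positive on the sample. So

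$$\mathbb P[V_S]\ge e^{-O(m^2\ln n+n)}\ge e^{-O(n\ln n)}.$$

The event $\max_\alpha|\xi_\alpha|>n^{2/3}$ has prior probability at most $2n^4e^{-n^{4/3}/2}$. Its posterior probability is therefore $o(1)$, uniformly in $m$, $t$ and the sample.

Suppose that $V_S$ holds and $\max_\alpha|\xi_\alpha|\le n^{2/3}$. For each $v\in\mathcal G$, add (3) over two sampled points with vector $v$ and opposite labels. This cancels $\beta$ and gives $v^Tw\ge-2\sigma n^{2/3}$. By Lemma 1(b), $v_t^Tw\le10\sigma n^{2/3}$. Consequently, with posterior probability $1-o(1)$,

$$u:=\sqrt{1-\sigma_\star^2}\;v_t^Tw/\sigma_\star\le10n^{-1/3}.$$

Now take a copy number $i$ that does not occur in the sample. Such numbers make up a fraction at least $1-n^{-2}$ of all copy numbers. Under the posterior, the variables $\xi_{(\star,\pm1,i)}$ remain standard Gaussian and independent of $(\beta,w)$. Given $(\beta,w)$, the mean accuracy on these two points is

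$$\tfrac12\big[\Phi(u+\beta/\sigma_\star)+\Phi(u-\beta/\sigma_\star)\big]\le\tfrac12+\max(u,0),$$

where $\Phi$ is the standard normal distribution function. The inequality holds because the left side equals $1/2$ at $u=0$, and is increasing and $1$-Lipschitz in $u$. Therefore

$$\varepsilon_{D_t}(V_S)\ge0.99\,(1-n^{-2})\left(\tfrac12-o(1)\right)>0.49.\qquad\square$$

### A.3 Counting sign changes

*Proof of Theorem 2.* Take $m:=\lceil\ln(4n\Delta)/\ln q\rceil$. Then $m=O(\ln\Delta/\ln n)$, so $m\le\sqrt n$ for large $n$. By Lemma 3(a), claim (i) holds for $D_{l/q^m}$ whenever $l$ is even.

The law of the indices does not depend on $t$. So a single draw of $\alpha_1,\dots,\alpha_n$ gives a sample from every $D_t$, with common labels $y$ and covariance matrices $\Sigma(t)$. Fix this draw. Since $v_t^Tv_t=1$, every entry of $(1+t^2)\Sigma(t)$ is a polynomial in $t$ of degree at most two.

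A polynomial of degree $r$ in the entries of $\Sigma(t)$ thus vanishes either identically or at no more than $2r$ values of $t$. By Definition 1, there are at most $2\Delta$ *breakpoints* in $[0,1]$ such that the truth of $B(\Sigma(t),y)\le0.49$ is constant on every interval avoiding them.

The intervals $[l/q^m,(l+1)/q^m]$, for even $l<q^m$, are disjoint and number at least $q^m/2$. A uniformly random one contains a breakpoint with probability at most $4\Delta/q^m\le1/n$. Averaging over both $l$ and the indices,

$$\Pr\left[B\big(\Sigma(\tfrac l{q^m}),y\big)\le0.49\right]\le\Pr\left[B\big(\Sigma(\tfrac{l+1}{q^m}),y\big)\le0.49\right]+\frac1n\le\delta+\frac2n.$$

The last step combines Lemma 3(b) with the validity of $B$ on $D_{(l+1)/q^m}$.

Hence some even $l$ has $B\le0.49$ with probability at most $\delta+2/n$. Take $D:=D_{l/q^m}$. With probability at least $1-1/n$, the sampled indices are distinct. In that case $\Sigma\succeq\epsilon\sigma^2\mathbb I$ is nonsingular, which completes (ii). □

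*Proof of Corollary 1.* The preceding proof uses the degree only to count breakpoints. Fix the indices and run the procedure on $\Sigma(t)$.

After $j$ rounds, $[0,1]$ splits into intervals and single points, on each of which the procedure has made the same choices. On each piece, all values are ratios of polynomials in $t$ over a common nonvanishing denominator. Clearing denominators in a round multiplies the degrees by at most $1+n^{2\omega}$, so they are at most $2(1+n^{2\omega})^j$.

Fixing the signs of the values after round $j$ therefore splits each piece into at most $n^{O(\omega(j+1))}$ pieces. The final comparison with $0.49$ costs one more such factor. Multiplying over rounds, there are at most $2\Delta$ breakpoints for $\Delta:=n^{c\,\omega T^2}$, where $c\ge1$ is an absolute constant.

Set $K':=Kc^2$. The hypothesis then ensures $\Delta\le e^{\sqrt{n\ln n}}$, and the proof of Theorem 2 applies with this $\Delta$. □

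### A.4 Orthant probabilities and small minors

Two standard facts about positive semidefinite matrices are used. The first is $|A[I,J]|\le\sqrt{A[I]A[J]}$, which follows from the Cauchy–Binet formula and Cauchy–Schwarz. The second is $\|N'^{1/2}-N^{1/2}\|\le\|N'-N\|^{1/2}$ in operator norm (Bhatia, 1997, Theorem X.1.1).

*Proof of Lemma 4.* Let $Z\sim\mathcal N(0,A)$ and $p:=p(A)$. Applying the same positive rescaling of coordinates to $A$ and $A'$ preserves (2) and both orthant probabilities. So assume that

$$\mathbb E[Z\mid Z>0]=\mathbf 1.$$

*Step 1: isolate a few coordinates.* Set $\Lambda:=9e^{4C/k}$. Let $U$ maximise $A[U]/\Lambda^{|U|}$ over all subsets of $\{1,\dots,n\}$, and put $r:=|U|$. Comparison with the empty set gives $A[U]\ge\Lambda^r$. So the density of $Z_U$ is at most $(2\pi\Lambda)^{-r/2}$.

If $r\ge1$, Markov's inequality conditional on $Z>0$ and the volume of a simplex give

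$$\frac p2\le\mathbb P\Big[Z_U>0,\ \sum_{j\in U}Z_j\le2r\Big]\le\frac{(2r)^r}{r!}(2\pi\Lambda)^{-r/2}\le\left(\frac{2e}{\sqrt{2\pi\Lambda}}\right)^{r}\le e^{-2Cr/k}.$$

Since $p/2>e^{-2C}$, it follows that $r+1\le k$. This also holds when $r=0$.

By maximality of $U$, one has $\sqrt{A[I]A[J]}\le\Lambda^{|I|-r}A[U]$ whenever $|I|=|J|$. By (2), $|A'[U]/A[U]-1|\le\rho$. Combining these with (2) and the first standard fact,

$$\left|\frac{A'[I,J]}{A'[U]}-\frac{A[I,J]}{A[U]}\right|\le4\rho\,\Lambda^{|I|-r}\qquad\text{for }|I|=|J|\le k.\tag{4}$$

Let $W$ be the complement of $U$, and define

$$M:=A_{WU}A_{UU}^{-1},\qquad N:=A_{WW}-A_{WU}A_{UU}^{-1}A_{UW}.$$

Define $M'$ and $N'$ from $A'$ in the same way. By Cramer's rule and the Schur determinant formula, the entries of $A_{UU}^{-1}$, $M$ and $N$ are, up to fixed signs, ratios $A[I,J]/A[U]$ with $|I|=r-1$, $r$ and $r+1$ respectively. By (4), passing from $A$ to $A'$ changes these entries by at most $4\rho$, $4\rho$ and $4\rho\Lambda$ respectively.

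*Step 2: move away from the boundary.* Let $X:=\mathbf 1^TA^{-1}Z$ and $\zeta:=\mathbf 1^TA^{-1}\mathbf 1$. Then $X\sim\mathcal N(0,\zeta)$ and $\mathbb E[X\mid Z>0]=\zeta$. Jensen's inequality gives $pe^\zeta\le\mathbb Ee^X=e^{\zeta/2}$, so $\zeta\le2C\le2n$.

Set $\tau:=1/(30n)$. Shifting the Gaussian and applying Jensen's inequality again,

$$\mathbb P[Z>\tau\mathbf 1]=p\;\mathbb E\big[e^{-\tau X-\tau^2\zeta/2}\,\big|\,Z>0\big]\ge p\,e^{-(\tau+\tau^2/2)\zeta}\ge0.9p.$$

Write $Z_W=MZ_U+N^{1/2}\xi$, with $\xi$ standard Gaussian and independent of $Z_U$. Let $E$ be the set of values of $(Z_U,\xi)$ for which

$$Z>\tau\mathbf 1,\qquad\sum_iZ_i\le10n,\qquad\|\xi\|_2^2\le8n.$$

The second condition removes probability at most $0.1p$, by Markov's inequality. The third removes at most $e^{-2n}\,\mathbb Ee^{\|\xi\|^2/4}\le2^{n/2}e^{-2n}\le0.1p$. So $E$ has probability at least $0.7p$.

*Step 3: transfer to $A'$.* For $(z,\xi)\in E$, one has $z>0$ and $\|z\|_1\le10n$. By Step 1 and the second standard fact,

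$$\big\|(M'-M)z+(N'^{1/2}-N^{1/2})\xi\big\|_\infty\le40\rho n+\sqrt{4\rho\Lambda n}\,\sqrt{8n}<\tau.$$

So $(z,\,M'z+N'^{1/2}\xi)$ lies in the positive orthant. This vector has law $\mathcal N(0,A')$ when $z\sim\mathcal N(0,A'_{UU})$ and $\xi$ is an independent standard Gaussian.

On $E$, the ratio of the $\mathcal N(0,A'_{UU})$ density to the $\mathcal N(0,A_{UU})$ density is at least

$$(1+\rho)^{-1/2}e^{-2\rho\|z\|_1^2}\ge0.99.$$

Therefore $p(A')\ge0.99\cdot0.7p\ge p/2$. □

### A.5 Rational approximation

*Proof of Theorem 3.* Write $A:=\Sigma\odot yy^T\in\mathcal E_n$. Set $k:=\lceil\sqrt{C/\ln n}\rceil$, and take $\rho$ from Lemma 4.

*Step 1: regularise.* Let $\nu:=2^{-8n}$, $\tilde A:=A+\nu\mathbb I$ and $g(A):=\min\{C,-\ln p(\tilde A)\}$. Independent Gaussian noise of variance $\nu$ flips the sign of a standard Gaussian with probability $\frac1\pi\arctan\sqrt\nu$. So $|p(\tilde A)-p(A)|\le n16^{-n}$, and

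$$|g(A)-\min\{\mathcal C_0,C\}|\le e^Cn16^{-n}\le0.1.$$

Principal minors of $\tilde A$ of order at most $k$ lie in $[\nu^k,2^k]$, by $\tilde A\succeq\nu\mathbb I$ and Hadamard's inequality.

*Step 2: encode the minors.* For each pair $I,J$ with $|I|=|J|\le k$, and each power of two $\theta\in[\nu^k,2^k]$, form the complex number

$$\phi_{I,J,\theta}(A):=\frac{\theta}{\theta+\mathrm i\,\tilde A[I,J]}.$$

Collect the real and imaginary parts into a vector $\psi(A)\in[-1,1]^r$, where $r=n^{O(k)}$. Each coordinate is a ratio of polynomials of degree at most $2k$, with positive denominator.

Suppose that $A,A'\in\mathcal E_n$ satisfy $\|\psi(A)-\psi(A')\|_\infty\le\rho/10$. Given $I$ and $J$, put $b:=(\tilde A[I]\tilde A[J])^{1/2}$ and choose $\theta\in[b,2b)$. Let $\phi$ and $\phi'$ be the values of $\phi_{I,J,\theta}$ at $A$ and $A'$. Since $|\tilde A[I,J]|\le\theta$, one has $|\phi|\ge1/\sqrt2$, and hence $|\phi'|\ge0.7$. Therefore

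$$\big|\tilde A'[I,J]-\tilde A[I,J]\big|=\frac{\theta\,|\phi-\phi'|}{|\phi|\,|\phi'|}\le\rho b.$$

So (2) holds for $\tilde A$ and $\tilde A'$. It follows that $g(A')\le g(A)+\ln2$: this is Lemma 4 when $g(A)<C$, and is trivial otherwise. Because $0\le g\le C$, every pair $A,A'\in\mathcal E_n$ then satisfies

$$|g(A)-g(A')|\le\ln2+\lambda\|\psi(A)-\psi(A')\|_\infty,\qquad\lambda:=10C/\rho.\tag{5}$$

*Step 3: approximate.* Define

$$G(u):=\inf_{A'\in\mathcal E_n}\big[g(A')+\lambda\|u-\psi(A')\|_\infty\big].$$

This function is $\lambda$-Lipschitz in the maximum norm. By (5), $g-\ln2\le G\circ\psi\le g$.

Set $s:=\lceil100r\lambda^2\rceil$. For $u\in[-1,1]^r$, let $\hat u_j$ be the average of $s$ independent random signs with mean $u_j$, independently across $j$. The Bernstein polynomial $P(u):=\mathbb E\,G(\hat u)$ has degree at most $s$ in each variable, and

$$|P(u)-G(u)|\le\lambda\,\mathbb E\|\hat u-u\|_2\le\lambda\sqrt{r/s}\le0.1.$$

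Take $F:=P\circ\psi$. Its total error is at most $0.1+\ln2+0.1<1$. Over a common positive denominator, its degree is at most

$$2krs=n^{O(k)}e^{8C/k}=\exp O(\sqrt{C\ln n}).\qquad\square$$

*Proof of Theorem 4.* For the lower bound, set $\Delta:=\exp\sqrt{C\ln n/K}$, which lies in $[n,e^{\sqrt{n\ln n}}]$. For any $\delta$-valid certificate of degree at most $\Delta$, Theorem 2 gives a task whose samples all have $\mathcal C_0\le C$. On that task the certificate is at most $0.49$ with probability at most $0.01+3/n<1/2$. So it does not beat chance at level $C$.

For the upper bound, apply Theorem 3 with $C+3$ in place of $C$. Writing $F$ for $F(\Sigma\odot yy^T)$, define

$$B:=\frac{F+1+\ln(2n/\delta)}{n-1}\quad\text{if }F<C+2,\qquad B:=1\quad\text{otherwise.}$$

Whether $B\le c$ is decided by two comparisons of $F$ with constants. So $B$ has degree $\exp O(\sqrt{C\ln n})$.

If $F<C+2$, then $\min\{\mathcal C_0,C+3\}\le F+1<C+3$, so $\mathcal C_0\le F+1$. Hence $B$ is $\delta$-valid by Theorem 1.

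If $\mathcal C_0\le C$, then $F\le\mathcal C_0+1<C+2$, and so

$$B\le\frac{\mathcal C_0+2+\ln(2n/\delta)}{n-1}.$$

The right side exceeds (1) by $2/(n-1)$. It is below $0.49$ for large $n$, since $C\le n/3$. □
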